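# Sharp bounds on the loss at local and mode-wise optima of the variance-of-squares criterion in N-way PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Core arrays from N-way PCA can be simplified by maximizing the variance of their squared entries over orthogonal transformations. The usual algorithms are local and treat one mode at a time. We determine how poor local and mode-wise optima can be for real cores of order $(s,\dots,s)$, with $N\ge3$ fixed and $s\to\infty$. The largest ratio of the global maximum to a local maximum is $(1/16+o(1))s^N$. If no transformation of a single mode improves the core, the ratio is at most $(1/2+o(1))s^{N-1}$. Along an infinite sequence of sizes, this bound is attained by cores that can be made exactly body diagonal. If no transformation of $k<N$ modes improves the core, the ratio is $O(s^{N-k})$, and this order is attained for infinitely many $s$ when $N\ge6k-2$. For infinitely many $s$, the algorithm of Andersson and Henrion loses a factor of order $s^N$ on an open set of inputs.

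*Keywords:* N-way principal component analysis; Tucker3 model; Core array; Variance-of-squares; Local optima; Hadamard matrix

## 1. Introduction

In the model of Tucker (1966), an N-way data array is described by $N$ orthonormal component matrices and a core array $C$. Orthogonal transformations of the components leave the fit unchanged if the core is replaced by

$$\operatorname{vec}\tilde C=(P_1\otimes\cdots\otimes P_N)\operatorname{vec}C,\qquad P_j\ \text{orthogonal}.\tag{1}$$

Henrion and Andersson (1999) proposed to use this freedom to maximize the variance of the squared core entries. They showed that a body diagonal form, whenever one exists, is a global maximizer. Andersson and Henrion (1999) gave an algorithm that updates one $P_j$ at a time, and studied its convergence to stationary solutions. In simulations of order $(4,4,4)$ it sometimes missed the global maximum, reaching in one case a degree of variance-of-squares of about 11% instead of 12.5%.

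The same criterion arises in other settings. It is a special case of three-mode orthomax (Kiers, 1997). Its complex version defines an entropy of quantum states (Enríquez et al., 2015), which Ramadas (2025) computes by optimizing over each mode in turn. Convergence of the whole sequence of iterates, with rates, has been established for related polar decomposition methods (Hu and Ye, 2019; Li and Zhang, 2019). These results do not bound the gap to the global maximum. For $N=2$ and the unit diagonal core there is no gap: Jin (2026) proved that signed permutations are the only local maximizers of the sum of fourth powers on the orthogonal group.

The present paper asks how far stationarity can be strengthened towards global optimality for real cores of order $(s,\dots,s)$ with $N\ge3$ fixed. A local maximum can lose a factor $(1/16+o(1))s^N$, and no more. Global optimality in each single mode reduces the loss to at most $(1/2+o(1))s^{N-1}$. In contrast to the two-way case, the unit diagonal core attains this second bound along an infinite sequence of sizes. We know of no earlier sharp bounds for either quantity.

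Sections 2 and 3 give the optimality conditions and a test for attraction under the algorithm. Section 4 constructs the examples. Section 5 proves the matching upper bounds and treats joint transformations of several modes.

## 2. Notions of optimality for core transformations

Throughout, $N\ge3$ is fixed, $s\ge3$, and cores are real, nonzero and of order $(s,\dots,s)$. Put $p=s^N$ and $q=s^{N-1}$. Powers and products of arrays are taken entrywise. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\mathbf 1$ for the vector of ones.

With sums running over all entries, define

$$\bar C=\frac1p\sum C^2,\qquad F=\sum C^4,\qquad \kappa=\frac{F}{p\bar C^2}.$$

The variance-of-squares is $v=\sum(C^2-\bar C)^2=p\bar C^2(\kappa-1)$, and its *degree* is $(\kappa-1)/(p-1)$. Since $\bar C$ is invariant under (1), maximizing $v$, $F$ or $\kappa$ is the same problem. A star denotes the global maximum over (1). The *loss* at $C$ is

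$$L(C)=\frac{v^*}{v}=\frac{\kappa^*-1}{\kappa-1}.$$

We call $C$ *locally optimal* if $(I,\dots,I)$ is a local maximizer in (1). We call it *$k$-mode optimal* if no transformation of at most $k$ modes, however large, increases $v$.

Let $C_{(j)}$ be the $s\times q$ unfolding along mode $j$, and put

$$\Gamma_j=C_{(j)}C_{(j)}^T,\qquad A_j=(C^3)_{(j)}C_{(j)}^T .$$

For $j=1$ we omit the index and denote the columns of $C_{(1)}$ by $c_z$.

Take $P_j=e^{X_j}$ with skew-symmetric $X_j$. Let $H(X)$ be the second-order Taylor term of $F$ in $X=(X_1,\dots,X_N)$. If only mode $j$ moves, with $X_j=Y$, the first-order term is $4\operatorname{tr}(A_j^TY)$, and

$$H(Y)=6\sum_{i,z}(C_{(j)})_{iz}^2\,(YC_{(j)})_{iz}^2-2\operatorname{tr}(A_jY^TY).\tag{2}$$

In particular, $C$ is stationary exactly when all $A_j$ are symmetric.

**Lemma 1.** *Let $C$ be locally optimal or 1-mode optimal. Then $\kappa\ge3s/(s+2)$ and $\|A\|\le F$. Moreover, for every $u\in\mathbb R^s$ and every $i$,*

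$$3\sum_zC_{iz}^2(u^Tc_z-u_iC_{iz})^2\le u^TAu-2u_i(Au)_i+|u|^2A_{ii}.\tag{3}$$

**Proof.** In both cases $A$ is symmetric and (2) is nonpositive for $j=1$. To obtain (3), take $Y=e_iw^T-we_i^T$ with $w=u-u_ie_i$, and keep only row $i$ of the sum in (2).

For $Y=e_ie_k^T-e_ke_i^T$ we get $6\sum_zC_{iz}^2C_{kz}^2\le A_{ii}+A_{kk}$. Sum over $i\ne k$ and use $\operatorname{tr}A=F$. This gives

$$(s+2)F\ge3\sum_z|c_z|^4\ge3(p\bar C)^2/q,$$

which is the bound on $\kappa$.

Finally, let $Y$ rotate the plane of two orthonormal eigenvectors of $A$. Then (2) shows that any two eigenvalues have a nonnegative sum. As $s\ge3$, every eigenvalue has modulus at most $\operatorname{tr}A$. □

## 3. Attracting cores of the algorithm

For the variance-of-squares, Algorithm 2 of Andersson and Henrion (1999) cycles through $j=1,\dots,N$. Each step replaces $C_{(j)}$ by $O_jC_{(j)}$, where $O_j$ is the orthogonal polar factor of the current matrix

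$$B_j=A_j-\bar C\,\Gamma_j .$$

We omit the stopping test. Call $C$ *attracting* if, for every $\varepsilon>0$, the algorithm converges from all inputs in some neighbourhood of $C$ to a locally optimal core within distance $\varepsilon$ of $C$. By continuity, a loss arbitrarily close to $L(C)$ then occurs on an open set of inputs.

The following test adapts the classical energy argument for relaxation methods (Ostrowski, 1954). It requires no convexity of the criterion.

**Lemma 2.** *Let $C$ be stationary. If $H$ is negative definite and all matrices $A_j-2\bar C\,\Gamma_j$ are positive definite, then $C$ is locally optimal and attracting.*

**Proof.** Local optimality is clear. The values $B_j^0$ of $B_j$ at $C$ are positive definite. Hence every step fixes $X=0$, and near this point it depends smoothly on $X$ and on the input core.

Write $H(\cdot,\cdot)$ for the symmetric bilinear form of $H$. At the point $X$, the derivative of $F$ along a skew-symmetric direction $Y'$ in mode $j$ is

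$$4\operatorname{tr}(B_j^TY')=2H(X,Y')+O(|X|^2).$$

Insert the polar decomposition of $B_j$, with $O_j=I+Y+O(|X|^2)$. The linearized step is then $X\mapsto X+Y$, where

$$4\operatorname{tr}(B_j^0Y^TY')=2H(X,Y')\quad\text{for all }Y'.$$

Taking $Y'=Y$ and using (2), we obtain

$$H(X+Y)-H(X)=4\operatorname{tr}(B_j^0Y^TY)+H(Y)\ge2\operatorname{tr}\big((A_j-2\bar C\,\Gamma_j)Y^TY\big).$$

Thus a linearized cycle strictly decreases $-H$ unless all its steps vanish. In that case $H(X,\cdot)=0$, so $X=0$. The linearized cycle is therefore a strict contraction in the norm $\sqrt{-H}$.

For inputs close to $C$, the actual cycle consequently maps a small ball around $0$ into itself and contracts it. The iterates converge to its fixed point. Each mode is updated only once per cycle, so this point is fixed by every step and is stationary. Its Hessian is negative definite by continuity. □

## 4. Cores with poor optima

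### 4.1. Cores with two distinct entries

The first construction uses arrays with two values and equal slice sums. Two-valued matrices from designs were used in a similar way by Banica and Nechita (2013) to obtain critical points of entrywise norms on the orthogonal group.

We need two standard estimates. If $Z_z$ are independent random symmetric $d\times d$ matrices, then (Tropp, 2016)

$$\mathbb E\Big\|\sum_z(Z_z-\mathbb EZ_z)\Big\|^2=O(\log^2(2d))\sum_z\mathbb E\|Z_z\|^2.\tag{4}$$

Also, an $s\times s$ matrix $G$ with independent, centred, uniformly bounded entries satisfies $\mathbb E\|G\|^4=O(s^2)$ (Vershynin, 2018, Theorem 4.4.5).

**Proposition 1.** *For every $\varepsilon>0$ and all sufficiently large $s$, there is a locally optimal core with $L(C)\ge(1/16-\varepsilon)s^N$. If $s$ is also a multiple of a suitable integer $b=b(N,\varepsilon)$, the core can be chosen attracting, with all entries equal to $\sqrt2\pm1$.*

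**Proof.** *Construction.* Fix a rational $t\in(-2\sqrt2/3,-1/\sqrt2)$. Let $b\ge2$ be an integer for which $b(1+t)/2$ is integral, and suppose first that $b$ divides $s$.

Cut the array into cubes of side $b$. Within a cube, the simultaneous cyclic shift of all indices has $n=b^{N-1}$ orbits. Choose $n(1+t)/2$ of these orbits uniformly at random and give their cells the value $\sqrt2+1$. Give all other cells the value $\sqrt2-1$. Treat different cubes independently.

The mean, second moment, third moment and variance of the entries are

$$m=\sqrt2+t,\quad m_2=3+2\sqrt2\,t,\quad m_3=7m-2\sqrt2,\quad\sigma^2=1-t^2.$$

Our choice of $t$ gives $m>0$, $m_2<1$ and

$$m_3-3mm_2=-6\sqrt2\,(t+1/\sqrt2)(t+2\sqrt2/3)>0.\tag{5}$$

Put $E=C-m$. Each orbit takes each value of each index in its cube exactly once, so every row of $E_{(j)}$ sums to zero. Since $C^3=7C-2\sqrt2$, we have

$$\Gamma_j=E_{(j)}E_{(j)}^T+qm^2\mathbf 1\mathbf 1^T,\qquad A_j=7E_{(j)}E_{(j)}^T+qmm_3\mathbf 1\mathbf 1^T.\tag{6}$$

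Thus every realization is stationary.

*The second-order term.* A transformation changes $C$ by an array $\Delta$ with $2\sum C\Delta=-\sum\Delta^2$. It therefore changes $F$ by

$$\sum(6C^2-14)\Delta^2-8\sqrt2\sum\Delta+O(|\Delta|^3).$$

Let $\delta$ be the part of $\Delta$ that is linear in $X$. Let $E^{ij}$ be the matrix obtained by summing $E$ over all modes except $i$ and $j$. Expanding $\sum\Delta$ and using $\mathbf 1^TX_j\mathbf 1=0$ gives

$$H(X)=\sum(6C^2-14)\delta^2+4\sqrt2\,mq\sum_j|X_j\mathbf 1|^2-8\sqrt2\sum_{i<j}(X_i\mathbf 1)^TE^{ij}(X_j\mathbf 1).\tag{7}$$

We measure $X$ by $|X|_*^2=\sum_j(|X_j|^2+|X_j\mathbf 1|^2)$.

*Its expectation.* At a cell $x$,

$$6C_x^2-14=6m_2-14+12\sqrt2\,E_x,\qquad \delta_x=\delta_x^0+\sum_y\gamma_{xy}E_y .$$

Here $\delta_x^0=m\sum_j(X_j\mathbf 1)_{x_j}$, the cell $y$ differs from $x$ in exactly one index, and $\gamma_{xy}$ is the corresponding entry of $X$. Hence

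$$\sum_x(\delta^0_x)^2=qm^2\sum_j|X_j\mathbf 1|^2,\qquad\sum_{x,y}\gamma_{xy}^2=q\sum_j|X_j|^2.$$

Any two of the cells $x,y,y'$ occurring here differ in at most two indices. As $N\ge3$, distinct ones lie on distinct orbits. A mixed moment of $E$ of degree two or three, involving at least two of these cells, vanishes unless they all lie in one cube. In that case it is $O(1/n)$, by comparison of sampling with and without replacement.

A cube contains at most $Nb$ of the cells $y$. By Cauchy–Schwarz, the mixed moments therefore contribute $O(b/n)\big((\delta_x^0)^2+\sum_y\gamma_{xy}^2\big)$ at $x$. The last term of (7) has mean zero. Since $n\ge b^2$,

$$\mathbb EH(X)=-2q\sum_j\Big[(7-3m_2)\sigma^2|X_j|^2+m(m_3-3mm_2)|X_j\mathbf 1|^2\Big]+O(q/b)|X|_*^2.$$

Likewise, $\mathbb E\,E_{(j)}E_{(j)}^T=q\sigma^2I+O(q/b)$ in spectral norm. The implied constants do not depend on $b$ or $s$. By (5), we can fix $b$ so large that, for some $c>0$ independent of $s$,

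$$\mathbb EH(X)\le-cq|X|_*^2,\qquad\mathbb E\,E_{(j)}E_{(j)}^T\succeq cqI.\tag{8}$$

*Concentration.* Consider the random part of (7) that is bilinear in $X_i$ and $X_j$. It is a sum over the $s^{N-2}$ two-way slices $m\mathbf 1\mathbf 1^T+E_z$ in modes $i,j$. For the part quadratic in $X_i$, use slices in mode $i$ and any other mode.

We have

$$|X_i(m\mathbf 1\mathbf 1^T+E_z)|\le m\sqrt s\,|X_i\mathbf 1|+\|E_z\|\,|X_i|,$$

and similarly for $X_j$. Each summand is therefore a quadratic form of norm $O(s+\|E_z\|^2)$ with respect to $|\cdot|_*$. Splitting rows and columns by residues modulo $b$ writes $E_z$ as a sum of $b^2$ matrices with independent entries. Thus $\mathbb E\|E_z\|^4=O(s^2)$.

The slices split into $b^{N-2}$ families according to the residues of $z$, and the slices in each family are independent. Applying (4) to each family gives

$$\mathbb E\|H-\mathbb EH\|^2=O(s^N\log^2s)=o(q^2).$$

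The same argument applies to $E_{(j)}E_{(j)}^T=\sum_zE_zE_z^T$.

For large $s$, (8) now shows that some realization has $H$ negative definite and all $E_{(j)}E_{(j)}^T$ positive definite. By (5) and (6), all $A_j-2m_2\Gamma_j$ are then positive definite. Lemma 2 shows that this core is locally optimal and attracting.

*The loss.* Make $\mathbf 1/\sqrt s$ a basis vector in every mode. This produces an entry $m\sqrt p$, so $F^*\ge m^4p^2$. Also $v=8\sigma^2p$. Hence

$$L(C)\ge\frac{p(\sqrt2+t)^4-m_2^2}{8(1-t^2)}.$$

The coefficient of $p$ tends to $1/16$ as $t\to-1/\sqrt2$.

*Other sizes.* Append fewer than $b$ zero slices in every mode. Rotations among the new indices do not change the core. Up to these, a transformation near the identity has generators

$$\begin{pmatrix}X_j&-W_j^T\\W_j&0\end{pmatrix}.$$

Its first-order term vanishes. Its second-order term is $H(X)-2\sum_j\operatorname{tr}(A_jW_j^TW_j)$, which is negative definite. The enlarged core is therefore locally optimal. Since $p$ changes by a factor $1+o(1)$, the asymptotic bound on the loss is unchanged. □

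### 4.2. Cores that can be made body diagonal

The second construction transforms the unit diagonal core by Hadamard matrices. It draws on the classical use of codes to generate four-wise independent signs (Alon et al., 1986).

Let $K=2^e$ and $s=K^r\ge4$, where $e,r\ge1$ and $\gcd(r,6)=1$. Let $\mathbb F=GF(s)$ and $\chi(x)=(-1)^{\operatorname{Tr}x}$, with the trace taken to $GF(2)$. We use three maps, labelled $0,1,2$:

$$h_0(x)=x,\qquad h_1(x)=x^{K+1},\qquad h_2(x)=x^{K^3+1}=h_1(x)^{K^2-K+1}.$$

The following result is due to Gold (1968) and Kasami (1971); see also Sarwate and Pursley (1980). Suppose that $\gcd(n,t)=e$, that $n/e$ is odd, and that $d=2^t+1$ or $d=2^{2t}-2^t+1$. Then $x\mapsto x^d$ permutes $GF(2^n)$, and

$$\sum_x\chi(\xi x+\zeta x^d)\in\{0,\pm2^{(n+e)/2}\}\qquad\text{for }(\xi,\zeta)\ne(0,0).\tag{9}$$

Let $Z$ be the set of ordered quadruples $(x,x+u,x+w,x+u+w)$ in which $u,w$ are linearly dependent over $GF(K)$. It is invariant under permutation of the four positions. It consists of all quadruples formed by two equal pairs, together with a set $Z'$ of quadruples of distinct elements. Two distinct elements in prescribed positions have exactly $K-2$ completions in $Z'$.

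For $K=2$, the count in the next lemma is a known property of almost bent functions (van Dam and Fon-Der-Flaass, 2003).

**Lemma 3.** *Let $g,h$ be two of the maps with different labels. The system*

$$\sum_{t=2}^4g(l_t)=g(x),\qquad\sum_{t=2}^4h(l_t)=h(y)$$

*has exactly $s-K$ solutions when $x\ne y$. Moreover, $g$ and $h$ both sum to zero on a quadruple if and only if it belongs to $Z$.*

**Proof.** Put $W(\xi,\zeta)=\sum_l\chi(\xi g(l)+\zeta h(l))$. By (9), $W^3=sKW$ away from the origin. The number of solutions is therefore

$$s^{-2}\sum_{\xi,\zeta}W(\xi,\zeta)^3\chi(\xi g(x)+\zeta h(y))=s-K+sK\,1_{\{x=y\}}.$$

The sum of $l^{K^t+1}$ over $(x,x+u,x+w,x+u+w)$ is $u^{K^t}w+uw^{K^t}$. Thus all three maps sum to zero on $Z$. There are $s+(s-1)K$ members of $Z$ with first entry $x$, so they exhaust the solutions for $x=y$. □

Put $g_j=h_{j\bmod3}$ and $U_j(\alpha,l)=s^{-1/2}\chi(\alpha g_j(l))$. The matrices $U_j$ are orthogonal. They transform the unit diagonal core into

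$$C_{\alpha_1\dots\alpha_N}=\sum_{l\in\mathbb F}\prod_{j=1}^NU_j(\alpha_j,l).\tag{10}$$

**Proposition 2.** *For $s=K^r$ as above, the core (10) is 1-mode optimal, with*

$$\kappa=K+1-\frac Ks,\qquad L(C)=\frac{s+s^2+\dots+s^{N-1}}K.$$

*It is also locally optimal and attracting if $N\ge5$, or $K\ge16$, or $r=1$.*

**Proof.** *Transformations of one mode.* For arbitrary orthogonal $U_j$, formula (10) gives

$$F=\sum_{l\in\mathbb F^4}\prod_jM_j(l),\qquad M_j(l)=\sum_\alpha\prod_{t=1}^4U_j(\alpha,l_t).$$

For our matrices, $M_j(l)$ is $1/s$ if $g_j$ sums to zero on $l$, and is zero otherwise. Any $N-1$ modes carry at least two labels. If only $U_j$ varies, Lemma 3 therefore yields

$$F=s^{1-N}\sum_{\text{rows }a\text{ of }U_j}\phi(a),\qquad\phi(a)=\sum_{l\in Z}a_{l_1}a_{l_2}a_{l_3}a_{l_4}.$$

For $|a|=1$, the quadruples formed by two equal pairs contribute $3-2\sum a_l^4$. Also $\sum_{Z'}a_{l_1}^2a_{l_2}^2=(K-2)(1-\sum a_l^4)$. Hence

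$$\phi(a)=K+1-\frac Ks-K\sum_l\Big(a_l^2-\frac1s\Big)^2-\frac12\sum_{Z'}(a_{l_1}a_{l_2}-a_{l_3}a_{l_4})^2.\tag{11}$$

Both sums of squares vanish at every row of our $U_j$. This proves 1-mode optimality and the formula for $\kappa$.

Every transform of the unit diagonal core has $\Gamma=I$, and so has $F\le s$. The diagonal form attains this bound. Thus $\kappa^*=s^{N-1}$, which gives the loss.

*Second-order terms within one mode.* Use the coordinates $U_je^{X_j}$. Suppose that a row $a$ changes by $\delta$ to first order, and put $\beta_l=\operatorname{sign}(a_l)\delta_l$. Then $\sum\beta_l=0$, and consequently

$$\sum_{Z'}(\beta_{l_1}+\beta_{l_2}-\beta_{l_3}-\beta_{l_4})^2=4(K-2)s|\delta|^2.$$

To first order, the two expressions squared in (11) are $2\beta_l/\sqrt s$ and $\pm(\beta_{l_1}+\beta_{l_2}-\beta_{l_3}-\beta_{l_4})/\sqrt s$. The term of $F$ quadratic in $X_j$ is therefore

$$-s^{1-N}\big(2(K-2)+4K/s\big)|X_j|^2.\tag{12}$$

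*Mixed terms.* The term bilinear in $X_i$ and $X_j$ is

$$\sum_lM_i'(l)M_j'(l)\prod_{k\ne i,j}M_k(l),\qquad M_i'(l)=\frac1s\sum_{t=1}^4(X_i)_{y_tl_t},$$

where $y_t$ is determined by $g_i(y_t)=\sum_{t'\ne t}g_i(l_{t'})$. On $Z$ we have $y_t=l_t$, so $M_i'=0$ there. The mixed term thus vanishes whenever the other modes carry two labels. For $N\ge5$ this is always the case.

The remaining cases are the three pairs for $N=3$ and the pair $\{2,3\}$ for $N=4$. In each, the other modes carry one map $g$, whose label differs from those of $g_i$ and $g_j$. Lemma 3 gives

$$\sum_{l:\ \sum g(l_t)=0}M_i'(l)^2\le16(s-K)s^{-2}|X_i|^2,$$

and likewise for $j$. By Cauchy–Schwarz, the mixed term is at most $16(s-K)s^{-N}|X_i||X_j|$.

Each mode occurs in at most two such pairs. All mixed terms together are therefore at most $16(1-K/s)s^{1-N}\sum_j|X_j|^2$. Comparison with (12) shows that the Hessian is negative definite in each of the three stated cases.

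*Attraction.* By (11), each coordinate vector maximizes $\|u^TC_{(j)}\|_4^4$ on the unit sphere. The gradient at $e_i$ is four times row $i$ of $A_j$, and it must be parallel to $e_i$. Hence $A_j=\kappa s^{1-N}I$. Since $\Gamma_j=I$, $\bar C=s^{1-N}$ and $\kappa>2$, Lemma 2 applies. □

For $K=4$, $r=1$ and $N=3$, this gives an attracting core of order $(4,4,4)$. Its degree is $3/63$, while the optimum is $15/63$. For $K=2$, $r=5$ and $N=3$, it gives a 1-mode optimal core of order $(32,32,32)$ with loss 528.

## 5. Worst-case properties of local and mode-wise optima

### 5.1. Local optima

A loss of order $p$ requires $\Gamma$ to have very large eigenvalues. We first show that local optimality limits their sum.

**Lemma 4.** *Let $C$ be locally optimal, with $\bar C=1$ and $\kappa\le17$. Let $\mu p$ be the sum of those eigenvalues of $\Gamma$ that are at least $s^{-1/8}p$. Then*

$$16\mu^2\le\kappa-1+O(s^{-1/4}).$$

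**Proof.** Let $\Pi$ be the projector onto the corresponding eigenvectors, and let $d$ be its rank. Since $\operatorname{tr}\Gamma=p$, we have $d\le s^{1/8}$. Since $\Gamma_{ii}\le\sqrt{qF}$, we also have

$$\Pi_{ii}\le s^{1/8}\Gamma_{ii}/p\le\eta:=\sqrt{17}\,s^{-3/8}.$$

Write $\langle\cdot\rangle$ for the mean over all cells, and define

$$S_{iz}=(\Pi c_z)_i,\qquad G_{iz}=|\Pi c_z|^2/s,\qquad a=\frac{\operatorname{tr}(\Pi A)}{3p}=\frac13\langle C^3S\rangle .$$

First apply (3) with $u=\Pi e_i$ and sum over $i$. With $D=\operatorname{diag}(\Pi_{ii})$, the right-hand side becomes

$$\operatorname{tr}(\Pi A)-2\operatorname{tr}(DA\Pi)+\operatorname{tr}(DA)\le3ap+(2d+1)\eta F,$$

where we used $\|A\|\le F$. Thus

$$\frac1p\sum_{i,z}(C_{iz}S_{iz}-\Pi_{ii}C_{iz}^2)^2\le a+O(s^{-1/4}).$$

The subtracted array has root mean square at most $\eta\sqrt\kappa$. Moreover, $3|a|\le\sqrt{\kappa\langle C^2S^2\rangle}$. The triangle inequality shows first that $\langle C^2S^2\rangle$ and $a$ are bounded, and then that

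$$\langle C^2S^2\rangle\le a+O(s^{-1/4}).\tag{13}$$

Next let $u$ run through an orthonormal basis of the range of $\Pi$. Sum (3) over $u$ and $i$, and divide by $3sp$. This gives

$$\frac1{sp}\sum_{u,i,z}(C_{iz}\,u^Tc_z-u_iC_{iz}^2)^2\le a\Big(1-\frac2s\Big)+\frac{d\kappa}{3s}.$$

With the same normalization, the subtracted terms have sum of squares at most $\eta\kappa/s$. Hence

$$\langle C^2G\rangle\le a+O(s^{-1/4}).\tag{14}$$

In each column, $G$ is the mean of $CS$. Therefore $\langle CS\rangle=\langle G\rangle=\mu$, and

$$\langle(CS-G)^2\rangle=\langle C^2S^2\rangle-\langle G^2\rangle\le\langle C^2S^2\rangle-\mu^2.$$

Using $xy\le x^2/8+2y^2$ together with (13) and (14), we conclude that

$$\begin{aligned}3a&=\langle(C^2-1)(CS-G)\rangle+\langle C^2G\rangle\\&\le\frac{\kappa-1}8+2(a-\mu^2)+a+O(s^{-1/4}).\end{aligned}$$

The terms in $a$ cancel, which proves the claim. □

**Theorem 1.** *For fixed $N\ge3$ and $s\to\infty$, the supremum of $L(C)$ over locally optimal cores of order $(s,\dots,s)$ is*

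$$\Big(\frac1{16}+o(1)\Big)s^N.$$

*For every $\varepsilon>0$, attracting cores with loss at least $(1/16-\varepsilon)s^N$ exist for infinitely many $s$.*

**Proof.** Proposition 1 supplies the examples. For the upper bound, normalize $\bar C=1$. If $\kappa>17$, then $\kappa^*\le p$ gives $L(C)\le p/16$.

Suppose that $\kappa\le17$. Every core satisfies $F\le\sum_i\Gamma_{ii}^2\le\operatorname{tr}\Gamma^2$, and the last quantity is invariant under (1). Hence $F^*\le(\mu^2+s^{-1/8})p^2$. Lemma 1 gives $\kappa-1\ge4/5$, so Lemma 4 yields

$$L(C)\le\frac{\mu^2+s^{-1/8}}{\kappa-1}\,p\le\Big(\frac1{16}+O(s^{-1/8})\Big)p.\qquad\square$$

### 5.2. Mode-wise optima

For a 1-mode optimal core, the bound $F^*\le qF$ is elementary. To gain a further factor of three, we first show that no single entry can account for a fixed part of $qF$.

**Lemma 5.** *Let $C$ be 1-mode optimal. Then every entry $\lambda$ of every transform of $C$ satisfies $\lambda^4=O(s^{-1/8})\,qF$.*

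**Proof.** Put $Q_j(u)=\|u^TC_{(j)}\|_4^4$ and $Q=Q_1$. The sum of $Q_j$ over any orthonormal basis is at most $F$. In particular, $Q_j\le F$ on the unit sphere. We claim that

$$Q(u)\le7\|u\|_4\,|u|^3F.\tag{15}$$

We may assume $|u|=1$. Choose $i$ with $A_{ii}\le F/s$, and choose the sign of $u$ so that $u_i\le0$. With $h=(e_i-u)/|e_i-u|$, the reflection $I-2hh^T$ maps $e_i$ to $u$. Convexity of $Q$ gives

$$F\ge Q(u)+\sum_{k\ne i}Q(e_k-2h_kh)\ge Q(u)+F-A_{ii}-8\sum_{k\ne i}h_k(Ah)_k.$$

For $k\ne i$ we have $|h_k|\le|u_k|/\sqrt2$. Two applications of Hölder's inequality give

$$\Big|\sum_{k\ne i}h_k(Ah)_k\Big|\le\frac{\|u\|_4}{\sqrt2}\sum_z\|c_z\|_4^3\,|h^Tc_z|\le\frac{\|u\|_4}{\sqrt2}F^{3/4}Q(h)^{1/4}.$$

Since $Q(h)\le F$ and $1/s\le\|u\|_4$, this proves (15).

Now regard $C$ as a multilinear form, and write $\lambda=C(u_1,\dots,u_N)$ with unit vectors $u_j$. Split $u_1=u'+u''$, where $u'$ contains the entries of modulus greater than $s^{-1/4}$. Then $u'$ has at most $\sqrt s$ nonzero entries, and $\|u''\|_4\le s^{-1/8}$.

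If $|x|\le1$ and $x$ has at most $n$ nonzero entries, then $(x^Ty)^4\le n\|y\|_4^4$. Consequently,

$$\begin{aligned}C(u'',u_2,\dots,u_N)^4&\le qQ_1(u'')\le7s^{-1/8}qF,\\ C(u',u_2,\dots,u_N)^4&\le s^{1/2}s^{N-2}Q_2(u_2)\le s^{-1/2}qF.\end{aligned}$$

Adding the two parts proves the lemma. □

**Theorem 2.** *For fixed $N\ge3$, every 1-mode optimal core of order $(s,\dots,s)$ satisfies*

$$L(C)\le\Big(\frac12+O(s^{-1/24})\Big)s^{N-1}.$$

*The constant $1/2$ is best possible, even among cores that can be made body diagonal. Indeed, for $s=2^r$ with $r\ge5$ and $\gcd(r,6)=1$, the unit diagonal core has a 1-mode optimal transform with loss $(s+\dots+s^{N-1})/2$. This transform is attracting if $N\ge5$.*

**Proof.** The examples are those of Proposition 2 with $K=2$.

For the upper bound, let $u_1,\dots,u_s$ be the first-mode basis of a globally optimal transformation. The corresponding slices have sums of squares $w_i=|u_i^TC_{(1)}|^2$, which we order decreasingly. As $Q(u_i)\ge w_i^2/q$, we have $\sum w_i^2\le qF$.

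Put $R=\lceil s^{1/24}\rceil$. Let $\lambda$ be the largest modulus of an entry of the optimal core. By Lemma 5, its first $R$ slices contribute to $F^*$ at most

$$\lambda^2\sum_{i\le R}w_i\le\lambda^2\sqrt{RqF}=O(s^{-1/24})\,qF.\tag{16}$$

Divide the indices into consecutive groups of size $R$, possibly with an incomplete last group. For a complete group $J$, put $w_J=\sum_{i\in J}w_i$, and let $\Pi_J$ project onto the span of its vectors $u_i$.

For a uniformly random orthonormal basis of this span, the sum of $Q$ has expectation

$$\frac3{R+2}\sum_z|\Pi_Jc_z|^4\ge\frac{3w_J^2}{(R+2)q}.$$

The bases for different groups are mutually orthogonal. Thus 1-mode optimality implies $\sum_Jw_J^2\le(R+2)qF/3$.

Every index $i>R$ lies in the group following some complete group $J$, and then $w_i\le w_J/R$. The remaining slices therefore contribute to $F^*$ at most

$$\sum_{i>R}w_i^2\le\frac1R\sum_Jw_J^2\le\frac{R+2}{3R}\,qF.$$

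Together with (16), this gives $\kappa^*\le(1/3+O(s^{-1/24}))q\kappa$. Finally, Lemma 1 gives $\kappa/(\kappa-1)\le3s/(2s-2)$. □

For $N=3$ and $N=4$, Proposition 2 with $K=16$ gives attracting examples with the same order of loss and a smaller constant.

### 5.3. Joint transformation of several modes

**Theorem 3.** *For $1\le k<N$, every $k$-mode optimal core of order $(s,\dots,s)$ satisfies*

$$L(C)\le\frac{3s}{2s-2}\,s^{N-k}.$$

*If $N\ge6k-2$ and $s=2^r\ge N$ with $r$ odd, then some $k$-mode optimal core has $L(C)\ge(s^{N-k}-1)/2$.*

**Proof.** Apply only the first $k$ matrices of a globally optimal transformation. For each choice of the first $k$ indices, let $w$ be the sum of squares of the remaining subarray. These numbers are unaffected by transformations of the other modes, so $F^*\le\sum w^2$. By Cauchy–Schwarz and $k$-mode optimality, $\sum w^2\le s^{N-k}F$. Lemma 1 now gives the upper bound.

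For the example, choose distinct $x_1,\dots,x_N\in\mathbb F=GF(s)$. Let $f$ range over the $s^k$ polynomials of degree less than $k$. Put $g_j(x)=x$ for $j\le2k$ and $g_j(x)=x^3$ for $j>2k$, and define

$$C_{\alpha_1\dots\alpha_N}=s^{-N/2}\sum_f\chi\Big(\sum_j\alpha_jg_j(f(x_j))\Big).$$

This is an orthogonal transform of the indicator array of the Reed–Solomon code $\{(f(x_1),\dots,f(x_N))\}$. Hence $\kappa^*\ge s^{N-k}$.

Fix a set $J$ of $k$ modes, and consider the signs

$$\epsilon_f=\chi\Big(\sum_{j\notin J}\alpha_jg_j(f(x_j))\Big)$$

for uniformly random $(\alpha_j)_{j\notin J}$. Suppose that $\epsilon_{f_1}\epsilon_{f_2}\epsilon_{f_3}\epsilon_{f_4}$ has nonzero mean. Then $\sum_tg_j(f_t(x_j))=0$ for every $j\notin J$.

At least $k$ linear modes lie outside $J$, so $f_1+f_2+f_3+f_4=0$. Put $u=f_1+f_2$ and $w=f_1+f_3$. At least $3k-2$ cubic modes lie outside $J$, and each gives a root of $uw(u+w)$. This polynomial has degree at most $3k-3$, so it vanishes. The four polynomials thus form two equal pairs.

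After any transformation of the modes in $J$, the entries have the form $s^{(k-N)/2}\sum_fa_f\epsilon_f$. Here $a$ runs through the rows of an orthogonal matrix of order $s^k$, because evaluation at $k$ points is a bijection. It follows that

$$F=s^{k-N}\sum_a\Big(3-2\sum_fa_f^4\Big)\le s^{2k-N}(3-2s^{-k}).$$

Equality holds at $C$, where all $|a_f|=s^{-k/2}$. Thus $C$ is $k$-mode optimal with $\kappa=3-2s^{-k}$, and the bound on its loss follows. □

The examples show that convergence to a stationary solution, or even to a strict local maximum, carries no constant-factor guarantee for the variance-of-squares. We have not estimated the volume of their domains of attraction, so the results are compatible with the observed success of random restarts. The best constant in Theorem 3 for $k\ge2$ remains undetermined.
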